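# A Short Proof of Consistency for Multiple Change Point Detection in Reduced Rank Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Bai, Safikhani and Michailidis. It states that a rolling window search, followed by an information criterion, recovers the number and locations of the change points in a vector autoregressive (VAR) model with low rank plus sparse transition matrices. Our proof rests on one two-sided inequality for the fitted loss on an interval, valid however many change points the interval contains. The theorem as printed omits three conditions on which its original proof relies. We state them and show by counterexamples that none can be dropped. With them, we obtain the full conclusion and a sharper error bound, as well as the companion theorem on a single change point.

## 1 Introduction

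High dimensional time series in economics and neuroscience often combine a few common drivers with a few strong pairwise interactions. VAR models with low rank plus sparse transition matrices capture both features (Basu et al., 2019). Bai, Safikhani and Michailidis (2023), henceforth BSM, allowed both components to change over time and proposed a two-step detection procedure. Their main result, Theorem 3, asserts its consistency. Our references to BSM are to the arXiv version of September 2021.

The aim of this paper is a simpler proof of that result. The model is

$$X_t=A_jX_{t-1}+\epsilon_t,\qquad \tau_{j-1}\le t<\tau_j,\qquad j=1,\dots,m_0+1, \tag{1}$$

where $1=\tau_0<\dots<\tau_{m_0+1}=T$ and $A_j=L_j+S_j$, with $L_j$ of low rank and $S_j$ sparse. The $\epsilon_t$ are independent $\mathcal N(0,\sigma^2I_p)$ vectors.

The difficulty lies in intervals that straddle change points, where the fitted model is misspecified. BSM, following Safikhani and Shojaie (2022), distinguish cases by the position of the interval's endpoints, and analyse the window search separately. For sparse models, Leonardi and Bühlmann (2016) and Wang et al. (2019) compare the fit with a population parameter that mixes the regimes. Zheng et al. (2019) and Qian et al. (2024) deduce consistency from general conditions on interval losses, which must then be verified for each model. Our proof also goes through interval losses, with three simplifications.

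(i) *One comparator serves every interval.* Some true matrix $A_j$ approximates the transition matrices on the interval within a factor 2 of the best constant matrix. This is the averaging identity used for $k$-means seeding by Arthur and Vassilvitskii (2007). That matrix is already low rank plus sparse, so the usual oracle inequality argument (Bickel et al., 2009; Agarwal et al., 2012) applies to it. No mixture parameter or cone condition is needed.

(ii) *Ordinary eigenvalue bounds suffice.* The intervals on which the fit must be analysed are longer than a multiple of $p$. Restricted strong convexity and deviation bounds for misspecified models are therefore unnecessary.

(iii) *One comparison finishes the proof.* A single inequality excludes too many and too few change points, and bounds the location errors.

The printed statement of BSM's Theorem 3 is false, so some amendment is unavoidable. We prove it under the additional Assumption H7 below.

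Sections 2 and 3 state the results for one and for several change points, and Section 4 concludes. Appendices A–C contain the complete proofs. Appendix D contains the counterexamples.

**Notation:** We write $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for entrywise norms. Intervals consist of integers, and $A(t)$ is the transition matrix at time $t$. Let $d=\max_j\|S_j\|_0$ and $r=\max_j\operatorname{rank}L_j$. We take $r,m_0\ge1$ and set

$$\Delta=\min_{0\le j\le m_0}(\tau_{j+1}-\tau_j),\qquad \kappa=d\log(p\vee T)+r(p\vee\log T),$$

$$v_j^2=\|S_{j+1}-S_j\|_2^2+\|L_{j+1}-L_j\|_2^2,\qquad v=\min_jv_j,\qquad \delta_j=\|A_{j+1}-A_j\|_F.$$

The symbols $c$, $C$ and $\lesssim$ involve positive constants that do not depend on $T$.

## 2 Single Change Point Model and Detection Procedure

### 2.1 Detection Procedure

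Let $\Omega=\{L:\|L\|_\infty\le\alpha_L/p\}$ and $\operatorname{pen}(L,S)=\lambda\|S\|_1+\mu\|L\|_*$. The fit on an interval $I$ of length $n$ is $\widehat A_I=\widehat L_I+\widehat S_I$, where

$$(\widehat L_I,\widehat S_I)\in\operatorname*{arg\,min}_{L\in\Omega,\;S}\Big\{\frac1n\sum_{t\in I}\|X_t-(L+S)X_{t-1}\|_2^2+\operatorname{pen}(L,S)\Big\}. \tag{2}$$

Its residual sum of squares is denoted by $\operatorname{RSS}(I)$. The *exhaustive search* on $[b,e)$ returns a minimizer of $\operatorname{RSS}([b,\tau))+\operatorname{RSS}([\tau,e))$ over $b+\nu\le\tau\le e-\nu$. It uses the tuning parameters

$$\lambda=4a_1\sqrt{\frac{\log p+\log n}{n}},\qquad \mu=4a_2\sqrt{\frac{p+\log n}{n}}. \tag{3}$$

The constants $a_1,a_2$, and $a_3$ below, are fixed and sufficiently large.

### 2.2 Theoretical Properties

We use BSM's stability, signal and identifiability conditions. Throughout, $C_0$ is a sufficiently large constant.

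**(H0)** Each $A_j$ has spectral radius less than one. The spectral densities of the associated stationary processes have spectral norm at most a constant $\mathcal M$. The initial value $X_0$ is centered Gaussian, independent of the noise, with covariance of bounded spectral norm.

**(H1)** $\Delta v^2\ge C_0\kappa$.

**(H2)** Uniformly in $j$, we have $\|S_j\|_\infty\le M_S$, $\|L_j\|_2\lesssim1$ and $L_j\in\Omega$. The singular vectors of $L_j$ have entries $O(\sqrt{\alpha_L/(rp)})$. Also $\alpha_L\lesssim p\sqrt{\log(pT)/T}$.

BSM also bound $d$ in H2. We do not need that bound.

**Theorem 1.** *Let $m_0=1$, suppose H0–H2 hold, and let $C_0p\le\nu\le\Delta$. There is a constant $B$ such that the output $\widehat\tau$ of the exhaustive search on $[1,T)$ satisfies*

$$\mathbb P\big(|\widehat\tau-\tau_1|\le B\kappa/v^2\big)\to1.$$

**Remark 1.** This is the bound of BSM's Theorem 1. Their search domain can come much closer to the endpoints, and the bound can then fail (Example 3).

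## 3 The Case of Multiple Change Points

### 3.1 The Two-step Algorithm and its Asymptotic Properties

**Step 1.** Slide a window of length $h$ across $[1,T)$ in steps of $l$, with the last window ending at $T$. Run the exhaustive search in each window, and collect the outputs in a candidate set $\widetilde{\mathcal S}$.

**Step 2.** A set $\mathcal S=\{s_1<\dots<s_m\}$ cuts $[1,T)$ into *cells* $[s_{i-1},s_i)$, where $s_0=1$ and $s_{m+1}=T$. Let $\widehat{\mathcal S}=\{\widehat\tau_1<\dots<\widehat\tau_{\widehat m}\}$ minimize

$$\operatorname{IC}(\mathcal S)=\sum_{\text{cells }I}\big\{\operatorname{RSS}(I)+\operatorname{pen}(\widehat L_I,\widehat S_I)\big\}+m\omega \tag{4}$$

over all $\mathcal S\subseteq\widetilde{\mathcal S}$.

The next four assumptions are BSM's H3′ and H4–H6. We write $N$ for their $T\xi_T$.

**(H3)** There is a sequence $N=o(T)$ with $N(d^3+r^2)=o(\Delta)$ and $d^4\log p+r^3p=o(N)$, such that

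$$\frac{\Delta(d\log p+rp)}{N^2(d^3+r^2)}\to C\ge1.$$

**(H4)** $0<l\le\max\{h/2,1\}$, $\limsup h/\Delta<1$ and $\liminf h/N\ge2$.

**(H5)** $m_0N(d^2+r^{3/2})=o(\omega)$ and $m_0\omega=o(\Delta)$.

**(H6)** In Step 2, a cell of length $n$ is tuned as follows.

- (a) If $n\le N$, then $\lambda=a_3\sqrt{N\log p}$ and $\mu=a_3\sqrt{Np}$.
- (b) If its left and right endpoints are within $N$ of $\tau_j$ and $\tau_{j+1}$ for some $j$, then
$$\lambda=4\Big(a_3\sqrt{\tfrac{\log p}{n}}+M_Sd\tfrac Nn\Big),\qquad \mu=4\Big(a_3\sqrt{\tfrac pn}+\alpha_L\sqrt r\,\tfrac Nn\Big).$$
- (c) Otherwise, (3) is used with $a_3$ in place of $a_1$ and $a_2$.

Three further conditions are needed.

**(H7)** (a) $\Delta v^2\ge C_0\omega$. (b) $\alpha_L^2\kappa\lesssim N(d^2+r^{3/2})$. (c) $C_0p\le\nu\le h/4$.

**Remark 2.** Each part of H7 corresponds to a step in BSM's proof.

- Part (a) follows from H5 when the jumps are bounded below. BSM use it to exclude $\widehat m<m_0$. They cite H5 there, but H5 does not involve $v$.
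- Part (b) holds when $\alpha_L$ is a constant, which is how case (b) of their Lemma 6 treats it. It also holds when $\alpha_L\lesssim r$, since then $\alpha_L^2\kappa\lesssim(d+1)r^3p\lesssim N(d+r)$ by H3 and (7) below.
- Part (c) keeps the search away from the window ends. It can always be arranged, since $p=o(h)$. BSM formulate their deviation condition only for intervals of length at least $N$, but apply it throughout the search.

**Theorem 2.** *Suppose H0–H7 hold, and let $K=N(d+r)+\alpha_L^2\kappa$. There are constants $B,B'$ such that, with probability tending to one,*

$$\widehat m=m_0\qquad\text{and}\qquad\sum_{j=1}^{m_0}v_j^2\,|\widehat\tau_j-\tau_j|\le B'm_0K. \tag{5}$$

*In particular, on the same event,*

$$\max_{1\le j\le m_0}|\widehat\tau_j-\tau_j|\le B\,m_0N\,\frac{d^2+r^{3/2}}{v^2}. \tag{6}$$

The equality $\widehat m=m_0$ and the bound (6) are the conclusions of BSM's Theorem 3. The bound (5) controls the sum of the errors. For $\alpha_L\lesssim r$, it also replaces $d^2+r^{3/2}$ by $d+r$.

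**Remark 3.** Three points of interpretation arise. We use the recursion (1), for which BSM state their theorem, although their supplement also describes the regimes as independent stationary pieces. We count the first regime in $\Delta$, as they do for a single change point. Finally, their display for Step 2 omits the constraint $L\in\Omega$, which their proof uses. Remark 4 shows that (6) also holds without this constraint when $\alpha_L$ is bounded.

## 4 Concluding Remarks

Up to constant factors and an additive error, the fitted loss on an interval behaves like the least squares cost of the noiseless sequence $A(t)$. Both steps of the algorithm thereby reduce to elementary facts about a piecewise constant sequence. As in BSM, Theorem 2 concerns the minimizer of (4), rather than its approximation by backward elimination. The counterexamples show that no part of H7 can be deleted. We do not claim that each part is the weakest possible.

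## Appendix A. Conditions on VAR Processes

From now on, H0 and H2 hold and $T$ is large.

A unit vector has an entry of size at least $p^{-1/2}$. Hence H2 gives $r\lesssim\alpha_L\lesssim p\sqrt{\log(pT)/T}$, and so $T\lesssim p^2\log(pT)$. It follows that $p\to\infty$ and

$$\log T\lesssim\log p,\qquad \alpha_L/p\lesssim\sqrt{(\log p)/T},\qquad \kappa\asymp d\log p+rp. \tag{7}$$

H2 also gives $\|S_j\|_1\lesssim d$, $\|L_j\|_*\lesssim r$ and $\|A_j\|_F^2\lesssim d+r$. In both theorems $\Delta\ge p$, so $\Delta\to\infty$.

The proofs of the theorems use two published facts.

- **Hanson–Wright inequality** (Rudelson and Vershynin, 2013, Theorem 1.1). For a standard Gaussian vector $z$, a fixed square matrix $Y$ and $x>0$, we have $|z'Yz-\operatorname{tr}Y|\le C(\|Y\|_F\sqrt x+\|Y\|_2x)$ with probability at least $1-2e^{-x}$.
- **Nets** (Vershynin, 2018, Sections 4.2 and 4.4). There is a set $\mathcal U$ of at most $9^p$ unit vectors such that $\|Y\|_2\le2\max_{u,w\in\mathcal U}u'Yw$ for every $p\times p$ matrix $Y$.

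Put $G_I=\sum_{t\in I}X_{t-1}X_{t-1}'$ and $W_I=\sum_{t\in I}\epsilon_tX_{t-1}'$. The next lemma follows the quadratic form approach of Basu and Michailidis (2015).

**Lemma 1.** *There are constants $c_1,C_1$, depending only on those in H0 and H2, such that the following holds with probability tending to one. For every interval $I$, of length $n$ say, and all $i,j$,*

$$(c_1n-C_1p)I_p\preceq G_I\preceq C_1(n+p)I_p, \tag{8}$$

$$\|W_I\|_\infty\le C_1\sqrt{(n+p)\log p},\qquad\|W_I\|_2\le C_1\sqrt{(n+p)p}, \tag{9}$$

$$|\langle W_I,A_i-A_j\rangle|\le C_1\sqrt{(n+p)p}\;\|A_i-A_j\|_F. \tag{10}$$

*Proof.* The stationary covariance $\Gamma$ of regime $j$ satisfies $\sigma^2I_p\preceq\Gamma\preceq b\sigma^2I_p$, where $b=2\vee(2\pi\mathcal M/\sigma^2)$. Thus

$$A_j\Gamma A_j'=\Gamma-\sigma^2I_p\preceq(1-1/b)\Gamma.$$

Iterating gives $\|A_j^k\|_2\le\sqrt b\,q^{2k}$, where $q=(1-1/b)^{1/4}$. This is at most $q^k$ when $k\ge\Delta$. A product of $k$ consecutive matrices $A(t)$ involves at most two incomplete regimes, so its norm is at most $bq^k$.

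Unrolling (1), the vector that stacks all the $X_t$ and $\epsilon_t$ therefore equals $\Psi z$, with $z$ standard Gaussian and $\|\Psi\|_2\lesssim1$.

Fix $Y$ with $\|Y\|_F=1$. Both $\langle G_I,Y\rangle$ and $\langle W_I,Y\rangle$ are quadratic forms in the stacked vector. Their matrices consist of $n$ copies of $Y$ in disjoint rows and columns. By Hanson–Wright, each is within $C(\sqrt{nx}+x)$ of its mean with probability at least $1-2e^{-x}$.

Now take a union bound over the at most $T^2$ intervals, using $\log T\lesssim\log p$. Choose $x=C\log p$ for the $p^2$ coordinate matrices. Choose $x=Cp$ for the matrices $uw'$ with $u,w\in\mathcal U$, and for the normalized nonzero differences $A_i-A_j$.

Since $\mathbb EW_I=0$, this gives (9) and (10). It also gives

$$\|G_I-\mathbb EG_I\|_2\le C(\sqrt{np}+p)\le\sigma^2n/2+Cp.$$

Since $(n-1)\sigma^2I_p\preceq\mathbb EG_I\preceq CnI_p$, (8) follows. ∎

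Appendices B and C are deterministic and take place on this event.

## Appendix B. Auxiliary Lemmas

For an interval $I$ and a matrix $A$, define

$$Q(A)=\sum_{t\in I}\|(A-A(t))X_{t-1}\|_2^2,\qquad M(A)=\sum_{t\in I}\epsilon_t'(A-A(t))X_{t-1}.$$

The loss of $A$ in excess of the noise is

$$E(A)=\sum_{t\in I}\big(\|X_t-AX_{t-1}\|_2^2-\|\epsilon_t\|_2^2\big)=Q(A)-2M(A).$$

Write $\widehat E(I)=E(\widehat A_I)$ and $\operatorname{cost}(I)=\widehat E(I)+\operatorname{pen}(\widehat L_I,\widehat S_I)$. The noiseless counterparts of $E$ and $\widehat E$ are

$$F(A)=\sum_{t\in I}\|A-A(t)\|_F^2,\qquad V(I)=\min_AF(A).$$

**Lemma 2.** *There are constants $c,C,C_2$, depending only on those in H0 and H2, with the following property. Let $I$ have length $n$ and meet $k$ regimes, and suppose*

$$n\ge C_2kp,\qquad\lambda\ge C_2\sqrt{(\log p)/n},\qquad\mu\ge C_2\sqrt{p/n}.$$

*Put $D=\max_{s,t\in I}\|A(s)-A(t)\|_F$ and $R=n(\lambda^2d+\mu^2r)+kp(1+D^2)$. Then*

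$$cV(I)-CR\le\widehat E(I)\le\operatorname{cost}(I)\le C\big(V(I)+R\big).$$

*Proof.* We drop $I$ from the notation. The constants $C$ below do not depend on $C_2$, which is chosen last.

*The comparator.* Let $\bar A$ be the average of $A(t)$ over $I$. Then $F(A)=V+n\|A-\bar A\|_F^2$, so the average of $F(A(t))$ over $I$ is $2V$. Choose a true matrix $A^\circ=L^\circ+S^\circ$ occurring in $I$ with $F(A^\circ)\le2V$. Put

$$Z_L=\widehat L-L^\circ,\quad Z_S=\widehat S-S^\circ,\quad Z=Z_L+Z_S,\quad P=n\operatorname{pen}(Z_L,Z_S),\quad\widehat F=F(\widehat A).$$

Then $V\le\widehat F$ and $n\|Z\|_F^2\le2\widehat F+2F(A^\circ)\le6\widehat F$.

Split $I$ into its $k$ pieces $J$ on which $A(t)$ has a constant value $A_J$. We have

$$\sum_J(|J|+p)\|A^\circ-A_J\|_F^2\le2V+R.$$

Hence (8), (10) and Cauchy–Schwarz give

$$Q(A^\circ)\le C_1(2V+R),\qquad|M(A^\circ)|\le C_1\sqrt{R(2V+R)}. \tag{11}$$

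*A lower bound.* By (8) and $\|\widehat A-A_J\|_F^2\le2\|Z\|_F^2+2D^2$, for large $C_2$,

$$Q(\widehat A)\ge c_1\widehat F-2C_1kp\big(6\widehat F/n+D^2\big)\ge\tfrac34c_1\widehat F-CR.$$

By (11), $2|M(A^\circ)|\le\frac14c_1\widehat F+CR$. By (9),

$$2|\langle W,Z\rangle|\le2\|W\|_\infty\|Z_S\|_1+2\|W\|_2\|Z_L\|_*\le\eta P,\qquad\eta=3C_1/C_2.$$

Since $\widehat E=Q(\widehat A)-2M(A^\circ)-2\langle W,Z\rangle$, we obtain

$$\widehat E\ge\tfrac12c_1\widehat F-\eta P-CR. \tag{12}$$

*An upper bound.* This step is the argument of Agarwal et al. (2012). Let $\Pi_1,\Pi_2$ project onto the column and row spaces of $L^\circ$. Put $\Pi Y=Y-(I_p-\Pi_1)Y(I_p-\Pi_2)$. Then $\Pi Y$ has rank at most $2r$ and Frobenius norm at most $\|Y\|_F$. Also $\|L^\circ+Y-\Pi Y\|_*=\|L^\circ\|_*+\|Y-\Pi Y\|_*$. The triangle inequality gives

$$\|L^\circ\|_*-\|\widehat L\|_*+\|Z_L\|_*\le2\|\Pi Z_L\|_*\le2\sqrt{2r}\,\|Z_L\|_F.$$

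Splitting $Z_S$ along the support of $S^\circ$ gives likewise

$$\|S^\circ\|_1-\|\widehat S\|_1+\|Z_S\|_1\le2\sqrt d\,\|Z_S\|_F.$$

Compare the fit with $(L^\circ,S^\circ)$ in (2). With $\gamma=1\wedge(c_1/24)$,

$$\begin{aligned}\widehat E&\le E(A^\circ)-P+2n\lambda\sqrt d\,\|Z_S\|_F+2n\mu\sqrt{2r}\,\|Z_L\|_F\\&\le E(A^\circ)-P+\gamma n\big(\|Z_S\|_F^2+\|Z_L\|_F^2\big)+2R/\gamma.\end{aligned}$$

By (7), $\|Z_L\|_\infty\le2\alpha_L/p\le\lambda/4$ for large $C_2$. Therefore

$$\|Z_S\|_F^2+\|Z_L\|_F^2=\|Z\|_F^2-2\langle Z_L,Z_S\rangle\le\|Z\|_F^2+\tfrac12\lambda\|Z_S\|_1.$$

Using $n\|Z\|_F^2\le6\widehat F$ and (11), we obtain

$$\widehat E\le\tfrac14c_1\widehat F-\tfrac12P+C(V+R). \tag{13}$$

*Conclusion.* For $\eta\le1/4$, (12) and (13) together give $\widehat F+P\le C(V+R)$. Substituting this into (13) gives $\widehat E\le C(V+R)$. Substituting the bound on $P$ and $\widehat F\ge V$ into (12) gives

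$$\widehat E\ge(\tfrac12c_1-C\eta)V-CR\ge\tfrac14c_1V-CR$$

for large $C_2$. Finally, since $n\lambda,n\mu\ge1$,

$$\operatorname{pen}(\widehat L,\widehat S)\le C(\lambda d+\mu r)+P/n\le C(V+R).\qquad∎$$

To bound $V$ from below, we use $\|A-A_j\|_F^2+\|A-A_{j+1}\|_F^2\ge\delta_j^2/2$. For every matrix $A$ and integer $0\le\rho\le\Delta$, it gives

$$\sum_{t\in[\tau_j-\rho,\,\tau_j+\rho)}\|A-A(t)\|_F^2\ge\rho\,\delta_j^2/2. \tag{14}$$

From here on, constants may also depend on $a_1,a_2,a_3$ and on the constants in H3 and H7(b). They do not depend on $C_0$.

**Lemma 3.** *Suppose $[b,e)$ meets only regimes $j$ and $j+1$, and $g=\min\{\tau_j-b,e-\tau_j\}$ satisfies $C_0p\le\nu\le g\le\Delta$. Then the output $\widetilde\tau$ of the exhaustive search on $[b,e)$ satisfies*

$$\delta_j^2\min\{|\widetilde\tau-\tau_j|,\,g\}\lesssim\kappa+p\delta_j^2.$$

*Proof.* Lemma 2 applies to every interval in the search, with $R\lesssim\kappa+p\delta_j^2$. At the split $\tau_j$, both intervals have $V=0$. The split $\widetilde\tau$ has no larger total $\widehat E$, so

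$$V([b,\widetilde\tau))+V([\widetilde\tau,e))\lesssim\kappa+p\delta_j^2.$$

For $\rho=\min\{|\widetilde\tau-\tau_j|,g\}$, one of these two intervals contains $[\tau_j-\rho,\tau_j+\rho)$. Apply (14). ∎

**Lemma 4.** *Under H1, $v_j^2\lesssim\delta_j^2$ for all $j$.*

*Proof.* The matrix $S_{j+1}-S_j$ has at most $2d$ nonzero entries. Each differs from the corresponding entry of $A_{j+1}-A_j$ by at most $2\alpha_L/p$. Hence

$$\|S_{j+1}-S_j\|_F\le\delta_j+2\sqrt{2d}\,\alpha_L/p,\qquad\|L_{j+1}-L_j\|_F\le\delta_j+\|S_{j+1}-S_j\|_F.$$

By (7) and H1, $v_j^2\le C(\delta_j^2+\kappa/T)\le C\delta_j^2+Cv_j^2/C_0$. Take $C_0\ge2C$. ∎

## Appendix C. Proofs of Main Theorems

*Proof of Theorem 1.* The proof of Lemma 1 shows that $\|A_j\|_2\lesssim1$. With H2, this gives $v\lesssim1$, so $p\lesssim\kappa/v^2$. Lemmas 3 and 4 now give $\min\{|\widehat\tau-\tau_1|,\Delta\}\le B\kappa/v^2$. For $C_0>B$, the right side is less than $\Delta$ by H1. ∎

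*Proof of Theorem 2.* By H3, H5 and H7(b), we have $p=o(N)$, $N=o(\Delta)$, $\kappa\lesssim K$ and $m_0K=o(\omega)$.

*Costs of cells.* We claim that a cell $I$ of length $n$ meeting $k$ regimes satisfies

$$\operatorname{cost}(I)\ge cV(I)-CkK,\qquad\text{and, if }n>N,\quad\operatorname{cost}(I)\le C\big(V(I)+kK\big). \tag{15}$$

Suppose $n>N$. Since $k\le2+n/\Delta$, we have $kp/n=o(1)$, and Lemma 2 applies. It remains to check that $R\lesssim kK$. First, $p(1+D^2)\lesssim p(d+r)\le K$. Under H6(c), $n(\lambda^2d+\mu^2r)\lesssim\kappa$. Under H6(b), $n\ge\Delta/2$, so H3 gives

$$n(\lambda^2d+\mu^2r)\lesssim\kappa+N^2(d^3+\alpha_L^2r^2)/\Delta\lesssim(1+\alpha_L^2)\kappa\lesssim K.$$

Suppose $n\le N$. Here we argue as BSM do. By (9) and H6(a), $2\langle W_I,\widehat A_I\rangle\le\operatorname{pen}(\widehat L_I,\widehat S_I)$. Hence, using (9) again,

$$\operatorname{cost}(I)\ge-2M(0)=2\sum_J\langle W_J,A_J\rangle\ge-Ck\big(d\sqrt{N\log p}+r\sqrt{Np}\big)\ge-CkK.$$

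Since $V(I)\le F(0)\lesssim K$, the claim follows.

*A good set of candidates.* The windows start at most $h/2$ apart, and $h<\Delta$. So each $\tau_j$ lies in some window at distance at least $h/4$ from both ends. That window meets no third regime. Its output $\widetilde\tau_j$ satisfies $|\widetilde\tau_j-\tau_j|\le h$, so Lemma 3 gives

$$\delta_j^2|\widetilde\tau_j-\tau_j|\lesssim\kappa+p\delta_j^2\lesssim K.$$

By Lemma 4 and H7(a), $|\widetilde\tau_j-\tau_j|\lesssim\Delta K/\omega=o(\Delta)$. All cells of $\mathcal S^\circ=\{\widetilde\tau_1,\dots,\widetilde\tau_{m_0}\}$ are therefore longer than $N$. Evaluating $F$ at $A_j$ on the $j$-th cell gives

$$\sum_{\text{cells of }\mathcal S^\circ}V(I)\le\sum_j\delta_j^2|\widetilde\tau_j-\tau_j|\lesssim m_0K.$$

*The comparison.* Let $\rho_j=\min\{\operatorname{dist}(\tau_j,\widehat{\mathcal S}),\lfloor\Delta/2\rfloor\}$, the distance to the empty set being infinite. The blocks $[\tau_j-\rho_j,\tau_j+\rho_j)$ are disjoint, and each lies in one cell of $\widehat{\mathcal S}$. By (14),

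$$\sum_{\text{cells of }\widehat{\mathcal S}}V(I)\ge\tfrac12\sum_j\delta_j^2\rho_j.$$

For any set $\mathcal S$ of $m$ points, the values of $k$ over its cells sum to at most $m+m_0+1$. Also

$$\operatorname{IC}(\mathcal S)=\sum_{t=1}^{T-1}\|\epsilon_t\|_2^2+\sum_I\operatorname{cost}(I)+m\omega.$$

Thus (15) and $\operatorname{IC}(\widehat{\mathcal S})\le\operatorname{IC}(\mathcal S^\circ)$ give

$$c\sum_j\delta_j^2\rho_j+(\widehat m-m_0)(\omega-CK)\le Cm_0K=o(\omega). \tag{16}$$

This forces $\widehat m\le m_0$.

Let $m_1$ count the indices with $\rho_j=\lfloor\Delta/2\rfloor$. Each estimated point is at distance less than $\Delta/2$ from at most one $\tau_j$, so $m_1\ge m_0-\widehat m$. By Lemma 4 and H7(a), each of these $m_1$ indices contributes at least $2\omega$ to the first term of (16). The left side of (16) is then at least $m_1\omega$, so $m_1=0$.

It follows that $\widehat m=m_0$ and $\rho_j=|\widehat\tau_j-\tau_j|$ for every $j$. Now (16) and Lemma 4 give (5). Finally, $K\lesssim N(d^2+r^{3/2})$ by H7(b), which gives (6). ∎

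**Remark 4 (Step 2 without the constraint).** Let $\alpha_L$ be bounded, so that $r$ is bounded too. The constraint $\widehat L\in\Omega$ was used only to obtain (13). On cells longer than $N$, it can be avoided as follows.

By H2, $\|\Pi Y\|_*\lesssim p^{-1/2}$ for each coordinate matrix $Y$. Hence

$$\|\Pi Z_L\|_*\le\sqrt{2r}\,\|Z\|_F+Cp^{-1/2}\|Z_S\|_1.$$

H6 gives $\mu p^{-1/2}=o(\lambda)$; when $d=0$, this uses $N^2\lesssim\Delta p$. So the last term is absorbed by half of the sparse part of $P$.

For the sparse component there are two cases.

- If $4\lambda\sqrt d\le\mu$, use $\|Z_S\|_F\le\|Z\|_F+\|Z_L\|_*$. The last term is absorbed by half of the low rank part of $P$.
- Otherwise, use $\|S^\circ\|_1-\|\widehat S\|_1+\|Z_S\|_1\le2M_Sd$. Here $n\lambda\lesssim dN$. To see this, start from $n\lambda\lesssim\sqrt{n\log p}+dN$. If $d\ge\log p$, then $\sqrt{n\log p}\lesssim p\log p\le dN$. If $d<\log p$, then $n\lambda\gtrsim\sqrt{np/\log p}$, so the term $\sqrt{n\log p}$ is negligible.

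Thus (13) holds with $R+Nd^2$ in place of $R$. The proof of Theorem 2 then goes through with $K+Nd^2$ in place of $K$, and gives $\widehat m=m_0$ and (6).

## Appendix D. Counterexamples without Assumption H7

Let $g\to\infty$ through the integers, and set

$$T=28g+1,\quad\tau_1=9g+1,\quad\tau_2=19g+1,\quad h=4g,\quad l=2g,$$

$$p=\lceil T^{0.8}\rceil,\quad N=\sqrt{\Delta p/2}\asymp T^{0.9},\quad\omega=T^{0.95},\quad\sigma=1.$$

Let $u=p^{-1/2}(1,\dots,1)'$. Take $S_1=S_2=S_3=e_1e_1'/4$, $L_1=L_3=0$ and $L_2=\beta uu'$. Then $d=r=1$ and $\|A_j\|_2\le1/2$. Assumptions H0–H6 hold whenever $T^{-0.05}\le\beta\le1/4$ and $1\le\alpha_L\le T^{0.3}$. Every window end is at distance at least $g$ from both change points.

Each example violates exactly one part of H7. In each, the conclusion of BSM's Theorem 3 fails with probability tending to one. In the first two, $\nu=\lceil C_0p\rceil$.

**Example 1 (small jumps).** Take $\beta=T^{-0.05}$ and $\alpha_L=1$. Then $K$ and $V([1,T))$ are $O(T^{0.9})$. The bounds (15) did not use H7(a). After subtracting $\sum_t\|\epsilon_t\|_2^2$, they show that the empty set has criterion $O(T^{0.9})$. A set of $m\ge1$ points has criterion at least $m\omega-C(m+3)K$. Hence $\widehat m=0$.

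**Example 2 (large $\alpha_L$).** Take $\beta=1/4$ and $\alpha_L=T^{0.3}$. By Lemma 3, every candidate is either within $O(p)$ of a change point or at distance at least $g$ from both. The conclusion would therefore force $\widehat{\mathcal S}=\{s_1,s_2\}$ with $|s_j-\tau_j|=O(p)$.

The cell $[s_1,s_2)$ then falls under H6(b), with $\lambda\asymp T^{-0.1}$ and $\mu\asymp T^{0.2}$. Comparing its fit with the zero pair gives

$$n\operatorname{pen}(\widehat L,\widehat S)\le Q(0)+2\langle W,\widehat A\rangle\le CT+\tfrac n2\operatorname{pen}(\widehat L,\widehat S).$$

So $\|\widehat L\|_*\lesssim T^{-0.2}$ and $\|\widehat S\|_1\lesssim T^{0.1}$. Consequently $u'\widehat Au\to0$, whereas $u'A_2u\ge1/4$. By (8) and (9), $Q(\widehat A)\gtrsim T$ and $M(\widehat A)=o(T)$. The cell therefore costs at least $cT$.

Now add the candidate from the window $[12g+1,16g+1)$. It splits this cell into two cells governed by H6(c), each of cost $O(p)$ by Lemma 2. The criterion decreases, contradicting the minimality of $\{s_1,s_2\}$.

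**Example 3 (search near the window ends).** Take $\beta=1/4$ and $\alpha_L=1$. Search each whole window, or the domain in BSM's Assumption H3. Let $I$ consist of the first $n=\lfloor p/\log p\rfloor$ points of a window.

With probability tending to one, the $p\times n$ Gaussian matrix $(\epsilon_t)_{t\in I}$ has least singular value at least $\sqrt p/2$ (Vershynin, 2018, Theorem 4.6.1). The quadratic form bound in the proof of Lemma 1, with $Y=I_p/\sqrt p$ and $x=\log p$, gives $\operatorname{tr}G_I\gtrsim np$. Hence $\|W_I\|_F^2\gtrsim np^2$.

Let $\zeta=(C_1p\sqrt{2p\log p})^{-1}$. By (9), $L=\zeta W_I$ belongs to $\Omega$, and its rank is at most $n$. Comparing the fit with $(L,0)$ and using (8) and (9),

$$\widehat E(I)\le Cp+Cp\zeta^2\|W_I\|_F^2-2\zeta\|W_I\|_F^2+Cn\sqrt p\,\zeta\|W_I\|_F\le-c\,(p/\log p)^{3/2}.$$

By Lemma 2, the rest of the window contributes $O(T)$, which is negligible in comparison. The same lemma shows that any split leaving $C_0p$ points on each side has total $\widehat E$ at least $-Cp$.

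So in each of the thirteen windows, the output lies within $C_0p$ of an end. Every candidate is then at distance at least $g-C_0p$ from both change points, which is of larger order than $N$. Applied to a single window containing a change point, the same computation contradicts BSM's Theorem 1 as printed.
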